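# A Universal Dissipation Law for Finite-Range Virtual Escorting of Crystals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtual escorting estimates a free energy difference by post-processing unescorted trajectories with a control field. It has been proposed for solids, with trajectories that relax toward an Einstein crystal. We study its cost when the field at each site depends only on sites within distance $r$. For three-dimensional lattice crystals of $n=L^3$ sites with bounded stiffness and Gaussian-dominated displacements, convex or not, every fixed field of this kind needs a number of trajectories at least exponential in $n/r^3$. We then treat scalar anharmonic crystals with an even, uniformly convex nearest-neighbor potential whose second and third derivatives are bounded. As $r\to\infty$ with $L\ge r^2$, the least dissipated work is asymptotic to $\frac{\zeta(3)}{8}T\,n/v_r$, where $v_r$ is the number of sites in a ball of radius $r$. The coefficient does not depend on the potential, the temperature $T$ or the Einstein spring constant. For these crystals, adding a nonlocal term linear in the displacements lowers the dissipation to $O(Tn\,r^{-4}\ln^8 r)$. The fields attaining the upper bounds are not required to be gradients.

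---

*Introduction—* Lee and Jarzynski [1] have shown that one ensemble of irreversible trajectories supports many identities of the form

$$\langle e^{-W_u/T}\rangle=e^{-\Delta F/T}. \tag{1}$$

Here $\Delta F$ is the free energy difference between states $A$ and $B$. The quantity $W_u$ is computed from a trajectory using a *virtual* control field $u$, which does not act on the system. The choice $u=0$ gives the work relation of Ref. [2]. A perfect field gives $W_u=\Delta F$ on every trajectory, provided the process ends in equilibrium. The construction builds on escorted simulations [3] and is closely related to learned backward kernels in annealed importance sampling [4].

Reference [1] suggests applying Eq. (1) to solids. One would let a crystal relax toward an Einstein crystal, instead of integrating along a reversible path as Frenkel and Ladd did [5]. The natural way to model $u$ in a large system is to let its value at each atom depend on a neighborhood of that atom. But Eq. (1) is sensitive to the total dissipation, so a small error per atom can ruin it. How large must the neighborhood be?

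Here we answer this question for lattice crystals in three dimensions. Under two elastic bounds, and without convexity, we prove that a field of range $r$ needs exponentially many trajectories in $n/r^3$ (Theorem 1). For scalar crystals with a smooth, even, uniformly convex nearest-neighbor potential, we find the least dissipated work for large $r$ and $L\ge r^2$ (Theorem 2):

$$W_{\min}(r)\sim\frac{\zeta(3)}{8}\,T\,\frac{n}{v_r}\approx 0.1503\;T\,\frac{n}{v_r}. \tag{2}$$

The anharmonicity need not be small. For the same crystals, one nonlocal linear term removes this leading contribution (Theorem 3).

Local approximations to the score of a diffusion model have been studied under assumptions of decaying conditional dependence or response [6–8]. Free lattice fields are examined in Refs. [9,10], and Ref. [10] observes that a local score misses the long wavelengths as the mass vanishes. Reference [11] studies a related thermodynamic cost, that of maintaining a steady state locally. The Gaussian scaling limit of convex anharmonic crystals is classical [12,13]. That limit concerns linear observables, whereas Eq. (2) requires control of all nonlinear functions of the neighborhood. To our knowledge, Theorems 1–3 are new.

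*Background—* We choose units in which $T$, the mobility and the Einstein spring constant equal one. Sites lie on the torus $\mathbb T=(\mathbb Z/L\mathbb Z)^3$, and $x=(x_i)$ lists their displacements. Let $D$ be the discrete gradient from sites to edges, let $\Pi$ project onto uniform displacements, and put $H=D^\top D+\Pi$. The Fourier symbol of $D^\top D$ is $\omega(k)=\sum_a2(1-\cos k_a)$, which is comparable to $|k|^2$.

State $A$ is the crystal, $\pi_A\propto e^{-U_A}$. State $B$ has $U_B=|x|^2/2$. Trajectories obey

$$dx_t=-x_t\,dt+\sqrt2\,dB_t,\qquad x_0\sim\pi_A,\qquad 0\le t\le\tau,$$

and have density $\rho_t$.

An *escort* is a field $u(x,t)$ that grows at most linearly in $x$ and is smooth between finitely many switching times. Its work is

$$W_u=U_B(x_\tau)-U_A(x_0)-\int_0^\tau\big[(\dot x_t-u)\circ(x_t+u)+\nabla\cdot u\big]dt. \tag{3}$$

For gradient fields this is the functional of Ref. [1]. We allow all fields, so our lower bounds include that case. The perfect field is $u^\star=-x-\nabla\ln\rho_t$. In SI-A we check that Eq. (1) still holds, as does the dissipation formula of Ref. [1]:

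$$W^{\rm diss}_u\equiv\langle W_u\rangle-\Delta F=\mathcal D_{\rm KL}[\rho_\tau\|\pi_B]+\langle\Sigma\rangle,\qquad \Sigma=\int_0^\tau|u-u^\star|^2dt. \tag{4}$$

*Virtual escorting with finite range—* An escort has *range* $r$ if $u_i(x,t)$ depends only on those $x_j$ with Euclidean distance $|j-i|\le r$. Its form may vary with $i$, $t$ and $L$.

**Theorem 1.** *Let $x_i\in\mathbb R^\nu$ and $U_A\in C^2$. Suppose that for some $\lambda\in(0,1]$, and all $x$ and $f$,*

$$\nabla^2U_A(x)\le H/\lambda,\qquad \langle e^{f\cdot x}\rangle_{\pi_A}\le e^{f\cdot H^{-1}f/2\lambda}. \tag{5}$$

*There are $c,K>0$, depending only on $\lambda$ and $\nu$, such that for every $L$, $\tau$, $r\ge1$ and every escort of range $r$,*

$$\operatorname{Prob}\big(W_u\le\Delta F+cn/r^3\big)\le Ke^{-cn/r^3}.$$

Hence the estimate $-\ln(N^{-1}\sum e^{-W_u})$ from $N$ trajectories is too large by at least $cn/r^3$, except with probability $KNe^{-cn/r^3}$. The field may have been trained on any amount of independent data.

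The first condition in Eq. (5) says that slow deformations cost little energy. The second bounds the displacements by those of a harmonic solid. Both hold whenever $\lambda H\le\nabla^2U_A\le H/\lambda$ and $\langle x\rangle=0$, by the Brascamp–Lieb inequality [14]. They also hold for the nonconvex potentials obtained by mixing Gaussian springs with stiffnesses in $[\lambda,1/\lambda]$ [15]. Invariance under lattice translations is not required. The proof is in SI-B.

To go beyond orders of magnitude, we recast the problem as one of inference. Write

$$\phi=x_0,\qquad y=e^tx_t=\phi+\sqrt s\,g,\qquad s=e^{2t}-1,\qquad\gamma=1/s.$$

At each time, $g$ is a standard Gaussian vector independent of $\phi$. Let $S$ be minus the gradient of the log density of $y$, and let $\hat S=e^{-t}(x+u)$. Then

$$S=\gamma\big(y-\langle\phi|y\rangle\big),\qquad \Sigma=\tfrac12\int|\hat S-S|^2ds. \tag{6}$$

Let $\Omega$ be the ball of radius $r$ about the origin, with $v_r$ sites. For a set $J$ of sites, put $Q_J=\big\langle\langle\phi_0|y_J\rangle^2\big\rangle$. Define $W_{\min}(r)$ as the infimum of $W_u^{\rm diss}$ over durations and over escorts of range $r$. For the models below, SI-A gives

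$$\frac{W_{\min}(r)}n=\frac12\int_0^\infty\big\langle\operatorname{Var}(S_0|y_\Omega)\big\rangle\,ds=\frac12\int_0^\infty\big[Q_{\mathbb T}-Q_\Omega\big]d\gamma. \tag{7}$$

This is a form of the relation between information and estimation error [16].

*Harmonic model—* A continuum calculation shows where Eq. (2) comes from. Its rigorous lattice version is in SI-G.

For a harmonic medium of stiffness $\kappa$, the covariance of $\phi$ given $y_\Omega$ is the Green function of $\kappa(-\nabla^2+m^2 1_\Omega)$, where $m^2=\gamma/\kappa$. With the source at the origin, it equals $G^c_\Omega/\kappa$ inside the ball, where

$$G^c_\Omega(z)=\frac{\cosh m(r-|z|)}{4\pi|z|\cosh mr}. \tag{8}$$

Subtracting this from $G^c(z)=1/4\pi|z|$ and letting $z\to0$ gives $Q_\Omega=m\tanh(mr)/4\pi\kappa$. Since $d\gamma=2\kappa m\,dm$, the stiffness cancels from Eq. (7), leaving

$$\frac1{4\pi}\int_0^\infty m^2(1-\tanh mr)\,dm=\frac{3\zeta(3)}{32\pi r^3}=\frac{\zeta(3)}8\Big(\frac{4\pi r^3}{3}\Big)^{-1}. \tag{9}$$

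The dissipation occurs near $t=\ln r$, when the screening length $1/m$ passes the range of the escort.

*Anharmonic model—* Now let $x_i\in\mathbb R$ and

$$U_A(x)=\sum_eV\big((Dx)_e\big)+\tfrac12|\Pi x|^2, \tag{10}$$

where $V\in C^3$ is even, $\lambda\le V''\le1/\lambda$ and $|V'''|\le1/\lambda$. The last term in Eq. (10) tethers the center of mass, which decouples from the other modes. Any $\lambda\in(0,1]$ is allowed. Changing the temperature or the Einstein spring constant rescales $V$ and changes only $\lambda$.

**Theorem 2.** *For the crystal (10), as $r\to\infty$ and uniformly in $L\ge r^2$,*

$$W_{\min}(r)=\frac{\zeta(3)}8\,\frac n{v_r}\,\big[1+O(r^{-1/15})\big].$$

*The implied constant depends only on $\lambda$.*

**Theorem 3.** *For the crystal (10), all sufficiently large $r$, all $L\ge3$ and $\tau\ge2\ln r$, there is an escort satisfying*

$$W_u^{\rm diss}\le Kn\,r^{-4}\ln^8r$$

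*that is the sum of a field of range $r$ and a time-dependent linear convolution of $x$. The constant $K$ and the threshold for $r$ depend only on $\lambda$.*

For example, take $r=L^{4/5}$. By Theorem 1, a purely local escort needs at least of order $\exp(cL^{3/5})$ trajectories. With the linear term, $W_u^{\rm diss}\to0$. The error $w=W_u-\Delta F$ satisfies $\langle w+e^{-w}-1\rangle=W_u^{\rm diss}$, so it tends to zero in probability. One trajectory then gives the total free energy.

The main step in both proofs is that the crystal's response to a point force, although of long range, has square-summable fluctuations (SI-C). At early times the perfect field is nearly local (SI-D). At late times the response estimate shows that it is nearly linear, and so is its best local approximation (SI-E). The same estimate yields an effective stiffness at wavelengths near $r$ (SI-F). This reduces Theorem 2 to the harmonic calculation.

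*Discussion—* For the crystals covered by Theorem 1, an escort of fixed range cannot be transferred to arbitrarily large samples at subexponential cost. Keeping $N$ polynomial in $n$ requires $r$ to be at least of order $L/(\ln L)^{1/3}$. More parameters or more training data do not help.

For the crystal (10), the leading cost comes entirely from long-wavelength phonons. The convolution that removes it is built from the equilibrium displacement covariance and can be applied by a fast Fourier transform.

The sharp coefficient is proved for scalar convex crystals and spherical neighborhoods. We have not determined it for coupled vector displacements or for escorts restricted to gradients. Singular pair potentials fall outside Eq. (5). Finally, Theorem 3 shows that a good field exists, but it does not bound the cost of learning it.

## SI-A. Work and dissipation for a general field

Throughout the appendices, $c$ and $K$ are positive constants that depend only on $\lambda$ and $\nu$ and may change from line to line.

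The continuity equation $\partial_t\rho=-\nabla\cdot(u^\star\rho)$ turns Eq. (3) into $W_{u^\star}=\Delta F+\ln(\rho_\tau/\pi_B)(x_\tau)$, as in Ref. [1]. With $\eta=u-u^\star$,

$$W_u-W_{u^\star}=-\int(\eta\circ dx+\nabla\cdot\eta\,dt)+\int\big[|\eta|^2+\eta\cdot(x+2u^\star)\big]dt.$$

The reversed path $\bar x_t=x_{\tau-t}$ obeys $d\bar x=-(\bar x+2u^\star)dt+\sqrt2\,d\bar B$, where $\bar B$ is a Brownian motion independent of $x_\tau$ [17]. The first term above is the Itô integral $\int\eta\cdot d\bar x$. Therefore

$$W_u-\Delta F=\ln\frac{\rho_\tau}{\pi_B}(x_\tau)+\Sigma+\sqrt2\int\eta\cdot d\bar B. \tag{A1}$$

Averaging gives Eq. (4). Equation (1) follows from Girsanov's theorem, because the drift $-(\bar x+2u)$ does not cause explosion. The exponential supermartingale associated with half the stochastic integral gives

$$\big\langle e^{-(W_u-\Delta F)/2+\Sigma/4}\big\rangle\le\int\sqrt{\rho_\tau\pi_B}\le1. \tag{A2}$$

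Continuing an escort beyond $\tau$ with $u=0$ leaves $W_u$ unchanged. We may thus take $\tau$ arbitrarily large in Theorem 1 and in the definition of $W_{\min}$.

For the crystal (10), the Cramér–Rao and Brascamp–Lieb inequalities bound the symbol of the covariance $C$ of $\phi$:

$$\lambda/\omega\le\hat C(k)\le1/(\lambda\omega)\quad(k\ne0),\qquad\hat C(0)=1. \tag{A3}$$

In three dimensions this gives $\langle\phi_0^2\rangle\le K$. Conditioning on $\phi$ and using convexity of relative entropy, we obtain

$$\mathcal D_{\rm KL}[\rho_\tau\|\pi_B]\le Kne^{-2\tau}\qquad(\tau\ge1). \tag{A4}$$

By Eq. (6), the best choice of $\hat S_0$ of range $r$ is $\langle S_0|y_\Omega\rangle$, and likewise at other sites. This defines an escort: $y$ has a uniformly log-concave density with bounded log-Hessian, so the conditional mean is Lipschitz. Translation invariance and the limit $\tau\to\infty$ give Eq. (7).

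## SI-B. Proof of Theorem 1

We show that $S$ is correlated with the noise at distant sites, whereas a local field cannot be.

**Sub-Gaussian bounds.** Say that a random vector $X$ has *proxy* $\Theta$ if $\langle e^{f\cdot X}\rangle\le e^{f\cdot\Theta f/2}$ for all $f$. Jensen's and the Cauchy–Schwarz inequalities give three facts:

- Conditional expectation preserves a proxy.
- A difference of two vectors with proxy $\Theta$ has proxy $4\Theta$.
- Two Fourier-diagonal proxies of one vector give the proxy $2\min(\Theta_1,\Theta_2)$.

Linearizing a quadratic form with an auxiliary Gaussian [18] also gives, for a matrix $F\ge0$,

$$\langle e^{\theta X\cdot FX}\rangle\le e^{2\theta\operatorname{Tr}F\Theta}\qquad\text{if }0\le4\theta\|F\|\|\Theta\|\le1. \tag{B1}$$

As in Mermin's argument [19], we shift the configuration. Since $\langle e^{U_A(\phi)-U_A(\phi+f)}\rangle=1$, the first condition in Eq. (5) shows that $\nabla U_A(\phi)$ has proxy $H/\lambda$. Define

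$$Z=\sqrt s\,S=\langle g|y\rangle=\sqrt s\,\langle\nabla U_A|y\rangle,\qquad X=Z-g=\frac{\phi-\langle\phi|y\rangle}{\sqrt s}.$$

By the three facts, $Z$ and $X$ have proxies $\Theta_Z=K\min(1,sH)$ and $\Theta_X=K\min(1,(sH)^{-1})$.

**The perfect field.** We may take $r$ to be an integer. For a large constant $b$, set $R=b^2r$ and $M=n/R^3$, and let $s\in[b^2r^2,2b^2r^2]$. Assume $L>16R$, since otherwise the theorem holds by increasing $K$.

Fix a smooth radial function $\vartheta$ equal to one for $|z|\le7$ and zero for $|z|\ge8$. For $a\in\{r,R\}$, let $\Psi_a$ be convolution with $R^{-3}\vartheta(j/a)$. If $\nu>1$, it acts only on the first component and annihilates the others. Summation by parts gives $|\hat\Psi_a(k)|\le K(a/R)^3(1+a|k|)^{-6}$. Hence, with $K$ independent of $b$,

$$\|\Psi_a\|\le K,\qquad\operatorname{Tr}|\Psi_a|\le KM,\qquad\operatorname{Tr}\Psi_r=M,$$

$$\operatorname{Tr}|\Psi_R|\Theta_Z+\operatorname{Tr}|\Psi_r|\Theta_X\le K(1+M/b^2).$$

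Put $\Psi=\Psi_R-\Psi_r$. By Eq. (B1) and concentration of Gaussian quadratic forms, the following hold except with probability $Ke^{-cM}$, where $c$ may depend on $b$:

$$g\cdot|\Psi_a|g\le KM,\qquad|\Psi g|^2\le KM,\qquad g\cdot\Psi_rg\ge\tfrac78M,$$

$$Z\cdot|\Psi_R|Z+X\cdot|\Psi_r|X\le KM/b^2.$$

On this event, Cauchy–Schwarz gives

$$g\cdot\Psi Z=g\cdot\Psi_RZ-g\cdot\Psi_rX-g\cdot\Psi_rg\le KM/b-\tfrac78M\le-\tfrac34M, \tag{B2}$$

once $b$ is fixed large enough.

**A local field.** Let $\hat Z=\sqrt s\,\hat S$. We use the standard decoupling by random subsets. Tile $\mathbb T$ with a grid of boxes whose sides lie in $[r,2r]$, and select each box independently with probability $1/2$. Let $I$ be the union of the selected boxes. Let $O$ be the union of boxes whose surrounding $3\times3\times3$ block contains no selected box.

The kernel of $\Psi$ vanishes for $|j|\le7r$, and thus between equal or touching boxes. Consequently $g\cdot\Psi\hat Z$ is the average over selections of $g\cdot w$, where $w=2^{28}\,1_I\Psi1_O\hat Z$.

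For each selection, $w$ is supported on $I$ and is independent of the noise on $I$. Therefore $\langle e^{-2\theta g\cdot w-2\theta^2|w|^2}\rangle=1$. Also,

$$|w|^2\le K|\Psi1_OZ|^2+K|\hat Z-Z|^2,\qquad\operatorname{Tr}\Psi^2\le KM.$$

Apply Cauchy–Schwarz and Eq. (B1), and then Jensen's inequality over selections. For small $\theta>0$ this gives

$$\big\langle\exp\big(-\theta\,g\cdot\Psi\hat Z-K\theta^2|\hat Z-Z|^2\big)\big\rangle\le e^{K\theta^2M}. \tag{B3}$$

Suppose that $|\hat Z-Z|^2\le\delta M$, with $\delta$ a small constant. On the event leading to Eq. (B2), we then have $g\cdot\Psi\hat Z\le-M/2$. By Eq. (B3) with a small fixed $\theta$, these two inequalities hold together with probability at most $e^{-cM}$. Thus

$$\operatorname{Prob}\big(|\hat S-S|^2\le\delta M/s\big)\le Ke^{-cM}.$$

By Markov's inequality, this event occurs on more than half of the interval $[b^2r^2,2b^2r^2]$ with probability at most $2Ke^{-cM}$. Otherwise $\Sigma\ge\delta M/8$, by Eq. (6). Finally, Eq. (A2) gives

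$$\operatorname{Prob}\big(W_u-\Delta F\le\delta M/32,\ \Sigma\ge\delta M/8\big)\le e^{-\delta M/64}.$$

Since $M=n/(b^6r^3)$, the theorem follows. ∎

## SI-C. Fluctuations of the response kernel

From here on, $U_A$ is given by Eq. (10). We introduce an auxiliary stationary dynamics for $\psi=(1-\Pi)\phi$, unrelated to the relaxation process:

$$d\psi_t=-D^\top V'(D\psi_t)\,dt+\sqrt2\,(1-\Pi)\,dB_t,\qquad t\in\mathbb R.$$

Its linearized propagator solves $\partial_tP_{t,a}=-D^\top V''(D\psi_t)DP_{t,a}$, with $P_{a,a}=1$. This is the doubly stochastic transition matrix of a walk with symmetric jump rates in $[\lambda,1/\lambda]$. Write $P^\perp=P-\Pi$ and $\bar t=1+t$.

We use two published results. The first is the Helffer–Sjöstrand representation [20,12,13]. For stationary Langevin dynamics in a uniformly convex potential, with flow Jacobian $\mathcal J_t$,

$$\operatorname{Cov}(F,f\cdot\phi)=\int_0^\infty\langle\nabla F\cdot\mathcal J_t^\top f\rangle\,dt,$$

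where $\nabla F$ is evaluated at time zero. In our case it reads

$$\langle(f\cdot\phi)F(\phi)\rangle=\langle\Gamma f\cdot\nabla F(\phi)\rangle,\qquad\Gamma=\Pi+\int_0^\infty(P^\perp_{t,0})^\top dt. \tag{C1}$$

In particular, $\langle\Gamma\rangle=C$.

The second is the pair of Nash–Aronson and Nash continuity estimates (Ref. [13], Appendix B). For any time-dependent symmetric nearest-neighbor rates in $[\lambda,1/\lambda]$ on $\mathbb Z^3$,

$$P_{t,0}(i,j)\le K\bar t^{-3/2}e^{-|i-j|/K\sqrt{\bar t}},\qquad\|DP_{t,0}f\|_\infty\le K\bar t^{-\alpha}\|f\|_\infty. \tag{C2}$$

Here $\alpha=\alpha(\lambda)>0$, and we may assume $\alpha\le1/8$. We apply these estimates to the periodic lift of our rates.

Three consequences follow. Each also holds for transposed propagators, by reversing time.

**(i) Row bounds.** Every row of $P^\perp_{t,0}$ has squared Euclidean norm at most $K\bar t^{-3/2}$. For $t\le L^2$, periodize Eq. (C2). For larger $t$, also use $\|P^\perp_{t,0}\|\le e^{-ct/L^2}$. Writing $DP_{t,0}=DP_{t,t/2}P^\perp_{t/2,0}$, we see that every row of $DP_{t,0}$ has squared norm at most $K\bar t^{-3/2-2\alpha}$.

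**(ii) Energy bound.** Differentiating $|P_{t,a}f|^2$ gives $\int_a^\infty|DP_{t,a}f|^2dt\le|f|^2/2\lambda$.

**(iii) Averaged gradient bound** (compare Ref. [21]). In Hilbert–Schmidt norm, $\langle\|DP_{t,0}\|_{\rm HS}^2\rangle\le Kn\bar t^{-5/2}$. Indeed, the left side equals $\langle\|DP_{0,-t}\|_{\rm HS}^2\rangle$, which is nonincreasing in $t$ because propagators are contractions. By (i) and (ii), its integral over $[t/2,t]$ is at most $Kn\bar t^{-3/2}$.

**Lemma.** *Uniformly in $L$,*

$$\big\langle\|P_{t,0}-\langle P_{t,0}\rangle\|_{\rm HS}^2\big\rangle\le Kn\,\bar t^{-2-2\alpha},\qquad\big\langle\|\Gamma-C\|_{\rm HS}^2\big\rangle\le Kn. \tag{C3}$$

*Proof.* We bound the variance by the sensitivity to the noise, a method familiar from quantitative homogenization [22,23]. Adding $h_t\,dt$ to $dB_t$ changes $\psi_a$, to first order, by $\sqrt2\int_{-\infty}^aP^\perp_{a,a'}h_{a'}da'$. By Duhamel's formula, the derivative of $P_{t,0}$ with respect to the noise is the three-index tensor

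$$\mathcal T=-\sqrt2\int_0^t\sum_eV'''\big((D\psi_a)_e\big)\,X_{e,a}\otimes Y_{e,a}\otimes Z_{e,a}\,da.$$

Here $X_{e,a}$ and $Y_{e,a}$ are the $e$-th rows of $DP_{t,a}^\top$ and $DP_{a,0}$. The vector $Z_{e,a}\in L^2(\mathbb R;\ell^2)$ is the $e$-th row of $DP_{a,a'}$, regarded as a function of $a'<a$. The Gaussian Poincaré inequality bounds the first quantity in Eq. (C3) by $\langle\|\mathcal T\|^2\rangle$.

For a family $Y$ on a time window, let $[Y]=\sup_{|f|=1}\int\sum_e(Y_{e,a}\cdot f)^2da$. For any Hilbert-space-valued family $F$, expansion in a basis gives

$$\Big\|\int\sum_eY_{e,a}\otimes F_{e,a}\,da\Big\|^2\le[Y]\int\sum_e|F_{e,a}|^2da. \tag{C4}$$

Divide $[0,t/2]$ into windows $\ell\le1+a<2\ell$, with $\ell=1,2,4,\dots$. On each window split $Z=Z'+Z''$ according to whether $a'\ge-\ell$ or $a'<-\ell$. From (i), (ii) and, for $Z'$, Minkowski's inequality,

$$[Z']\le K\ell,\qquad\sup|Y|^2\le K\ell^{-3/2-2\alpha},\qquad[Y]\le K,\qquad\sup|Z''|^2\le K\ell^{-1/2-2\alpha}.$$

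Apply Eq. (C4) with the family $Z'$ for the first part, and with the family $Y$ for the second. The window's contribution to $\mathcal T$ has mean squared norm at most

$$K\ell^{-1/2-2\alpha}\int_{\rm window}\big\langle\|DP_{t,a}^\top\|_{\rm HS}^2\big\rangle da\le Kn\,\ell^{1/2-2\alpha}\,\bar t^{-5/2},$$

by (iii). The square roots form a geometric series with sum at most $K\sqrt n\,\bar t^{-1-\alpha}$.

On $[t/2,t]$, use the windows $\ell\le1+t-a<2\ell$, split $Z$ at $a'=t-3\ell$, and exchange $X$ with $Y$. The same bounds hold, which proves the first inequality. The second follows by Minkowski's inequality, since $\bar t^{-1-\alpha}$ is integrable. ∎

The matrix $\langle(\Gamma-C)^\top(\Gamma-C)\rangle$ is translation invariant and nonnegative, with trace at most $Kn$. With $\hat f(k)=\sum_jf_je^{-ik\cdot j}$, it follows that

$$\langle|(\Gamma-C)f|^2\rangle\le K\|\hat f\|_\infty^2. \tag{C5}$$

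## SI-D. Locality at early times

Set $s_0=r^2/\ln^4r$ and $\gamma_0=1/s_0$. Since the center of mass decouples,

$$S=S^\flat+\frac{\Pi y}{1+s},\qquad S^\flat=\gamma\big(y-\langle\phi\rangle^\flat_y\big).$$

The superscript $\flat$ refers to the Gibbs measure with potential $\sum_eV((D\phi)_e)+\gamma|\phi-y|^2/2$.

The Brascamp–Lieb inequality [14] states that $\operatorname{Var}F\le\langle\nabla F\cdot(\nabla^2U)^{-1}\nabla F\rangle$ under a density $e^{-U}$ with $\nabla^2U>0$. Applied to $\phi$ given $y$, it shows that the potential of $y$ has Hessian

$$\gamma-\gamma^2\operatorname{Cov}(\phi|y)\ge(H^{-1}/\lambda+s)^{-1}.$$

We apply it again, now to $y$ given $y_\Omega$. The entries of $H^{-1}$ are bounded, so

$$\operatorname{Var}(S_0^\flat|y_\Omega)\le K(1+s)\sup_y\Big(\sum_{j\notin\Omega}|\partial_jS_0^\flat|\Big)^2.$$

For $j\ne0$ we have $\partial_jS_0^\flat=-\gamma^2\operatorname{Cov}_y^\flat(\phi_0,\phi_j)$. The Helffer–Sjöstrand representation expresses this covariance as $\int_0^\infty e^{-\gamma t}\langle P^y_{t,0}(0,j)\rangle dt$, where $P^y$ again has rates in $[\lambda,1/\lambda]$.

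The probability that the walk lies outside $\Omega$ at time $t$ is at most $Ke^{-r/K\sqrt{\bar t}}$, by Eq. (C2). It is also at most $Kt^2$, since at least two jumps are needed. Taking the geometric mean of these bounds gives

$$\sum_{j\notin\Omega}|\partial_jS_0^\flat|\le K\gamma^2\int_0^\infty t\,e^{-\gamma t-r/K\sqrt{\bar t}}dt\le K\exp\Big[-c\Big(\frac{r^2}{1+s}\Big)^{1/3}\Big].$$

For $s\le s_0$ this decays faster than any power of $r$. Therefore

$$\int_0^{s_0}\langle\operatorname{Var}(S_0^\flat|y_\Omega)\rangle\,ds\le Kr^{-10}. \tag{D1}$$

The term $(\Pi y)_0/(1+s)$ has variance $1/[n(1+s)]$. Hence the range $\gamma\ge\gamma_0$ contributes at most $K(r^{-10}+n^{-1}\ln r)$ to Eq. (7).

## SI-E. Linearity at late times, and proof of Theorem 3

Let $J$ be $\Omega$ or $\mathbb T$, and let $\gamma\le\gamma_0$. The best linear predictor of $\phi_0$ from $y_J$ is $h\cdot y$, where $h$ attains

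$$q_J(C)=\max_{\operatorname{supp}f\subset J}\big[2f\cdot C\delta_0-f\cdot(C+s)f\big]=h\cdot(C+s)h. \tag{E1}$$

By Eq. (A3),

$$q_J\le q_{\mathbb T}=\frac1n\sum_k\frac{\hat C^2}{\hat C+s}\le K\sqrt\gamma.$$

For $J=\mathbb T$ we have $\|\hat h\|_\infty\le1$. For $J=\Omega$, the inequality $s|h|^2\le q_J$ gives

$$\|\hat h\|_\infty\le\|h\|_1\le Kr^{3/2}\gamma^{3/4}\le K\ln^3r. \tag{E2}$$

We now use $\Gamma$ as a Stein kernel, in the manner of Ref. [24]. Put $f=\delta_0-h$, so that $Cf=sh$ on $J$. For a smooth test function $F(y_J)$, Eq. (C1) and Gaussian integration by parts give

$$\langle(\phi_0-h\cdot y)F\rangle=\langle(\Gamma f-sh)\cdot\nabla F\rangle=\langle(\Gamma-C)f\cdot\nabla F\rangle=\sqrt\gamma\,\langle F\;g\cdot(\Gamma-C)f\rangle.$$

The last step uses the independence of $g$ from $(\phi,\Gamma)$. The supremum of the left side over $\langle F^2\rangle=1$ is $(Q_J-q_J)^{1/2}$. By Eq. (C5),

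$$0\le Q_J-q_J(C)\le K\gamma\,(1+\|\hat h\|_\infty)^2. \tag{E3}$$

*Proof of Theorem 3.* Choose

$$\hat S_i=\begin{cases}\langle S_i^\flat|y_{i+\Omega}\rangle+(\Pi y)_i/(1+s),&s\le s_0,\\[2pt] \big[(C+s)^{-1}y\big]_i,&s>s_0.\end{cases}$$

This is a field of range $r$ plus a linear convolution. For $s>s_0$, Eq. (E3) gives

$$\langle(\hat S_i-S_i)^2\rangle=\gamma^2(Q_{\mathbb T}-q_{\mathbb T})\le Ks^{-3}.$$

Equations (4), (6), (A4) and (D1) now yield

$$W_u^{\rm diss}\le Kn\,(e^{-2\tau}+r^{-10}+s_0^{-2})\le Kn\,r^{-4}\ln^8r.\qquad∎$$

## SI-F. The effective stiffness

In the remaining appendices, $\lesssim$ and $\tilde O$ omit constants and powers of $\ln r$. All estimates are uniform in $\gamma\le\gamma_0$ and $L\ge r^2$.

Let $p_t=\langle P_{t,0}\rangle$ and $a=r^{12/7}$. The symbol $\hat p_t$ is the characteristic function of the displacement of the lifted walk, averaged over the rates. This distribution has cubic symmetry, because $V$ is even.

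Define $\kappa$ so that each coordinate of the displacement has variance $2\kappa a$ at time $a$. Equation (C2) gives $c\le\kappa\le K$, and bounds the fourth moment at time $t$ by $K\bar t^{\,2}$. Hence

$$1-\hat p_a=\kappa a\omega+O(a^2|k|^4),\qquad\int_0^a\hat p_t\,dt=a+O(a^2|k|^2).$$

The constant $\kappa$ may depend on $r$ and $L$. We do not need it to converge, because it cancels from the answer.

Split the integral in Eq. (C1) at time $a$, and use $P_{t,0}=P_{t,a}P_{a,0}$. For $k\ne0$,

$$(1-\hat p_a)\hat C=\int_0^a\hat p_t\,dt+\hat E,\qquad E=\big\langle(\Gamma'-C)^\top(P_{a,0}-p_a)\big\rangle,$$

where $\Gamma'$ is $\Gamma$ shifted in time by $a$. The trace norm of a product is at most the product of the Hilbert–Schmidt norms. The lemma therefore gives $n^{-1}\sum_k|\hat E|\le K/a$. Together with Eq. (A3), the displayed identities imply

$$|\kappa\omega\hat C-1|\le K\min\big(1,\ a|k|^2+|\hat E|/a\big).$$

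Let $C_0$ have symbol $1/(\kappa\omega)$ for $k\ne0$, and $1$ for $k=0$. Then

$$\Xi\equiv\frac1n\sum_k\frac{(\hat C-\hat C_0)^2}{\hat C_0+s}\le\frac Kn\sum_{k\ne0}\Big[\gamma\min(|k|^{-4},a^2)+\frac{\min(1,|\hat E|/a)}{|k|^2}\Big].$$

The first term contributes at most $K\gamma\sqrt a$. Splitting the second at $|k|=a^{-2/3}$ shows that it contributes at most $Ka^{-2/3}$. Thus $\Xi\lesssim r^{-8/7}$.

Let $h$ be the maximizer in Eq. (E1) for either $C$ or $C_0$. The bounds on $q_J$ and $h$ in SI-E apply to both. At this $h$, the two objective functions differ by at most

$$\frac{2+\|\hat h\|_\infty}{n}\sum_k|\hat h|\,|\hat C-\hat C_0|\lesssim\sqrt{h\cdot(C_0+s)h}\;\sqrt\Xi\lesssim r^{-1/2-4/7}.$$

Combining this with Eq. (E3), we find

$$|Q_J-q_J(C_0)|\lesssim r^{-15/14},\qquad J\in\{\Omega,\mathbb T\}. \tag{F1}$$

## SI-G. The harmonic lattice, and proof of Theorem 2

Let $m^2=\gamma/\kappa$, so that $m\lesssim1/r$. Let $\mathsf p_t$ and $G$ be the heat kernel and Green function of $D^\top D$ on $\mathbb Z^3$. We use the standard estimates [25]

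$$\mathsf p_t(0)=(4\pi t)^{-3/2}\,[1+O(1/t)],\qquad G(z)=G^c(z)+O(|z|^{-3}).$$

For $|z|\le L/2$, the torus heat kernel satisfies

$$\int_0^\infty|\mathsf p_t^{\mathbb T}(z)-1/n-\mathsf p_t(z)|\,dt\le K/L. \tag{G1}$$

To see this, sum over periodic images for $t\le L^2$, and use the spectral gap for $t>L^2$.

**The torus.** The Fourier expression for $q_{\mathbb T}$ and Eq. (G1) give

$$\kappa\,q_{\mathbb T}(C_0)=\int_0^\infty(1-e^{-m^2t})\,\mathsf p_t(0)\,dt+O(1/L)=\frac m{4\pi}+\tilde O(r^{-2}). \tag{G2}$$

**The ball.** Let $\mathbf G$ be the matrix $G(i-j)$ on $\Omega$. By Eq. (G1), the entries of $C_0$ and $\mathbf G/\kappa$ differ by $O(1/L)$. Both maximizers obey Eq. (E2), so this replacement changes $q_\Omega$ by $\tilde O(1/L)$. For the new matrix,

$$\kappa\,q_\Omega=G(0)-G_\Omega(0),\qquad G_\Omega=(1+m^2\mathbf G)^{-1}G.$$

The matrix $m^2(1+m^2\mathbf G)^{-1}\mathbf G$ gives the distribution of the killing site for a walk killed at rate $m^2$ in $\Omega$. It is therefore substochastic, and $(1+m^2\mathbf G)^{-1}$ has norm at most $2$ on $\ell^\infty(\Omega)$.

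We compare $G_\Omega$ with $\chi=G+(G^c_\Omega-G^c)$, where the bracket is extended continuously to the origin. Inside the ball, Eq. (8) solves the continuum equation $G^c_\Omega=G^c-m^2G^c*(1_{|z|\le r}G^c_\Omega)$. Hence

$$\big[(1+m^2\mathbf G)\chi-G\big](i)=m^2\Big[\sum_{j\in\Omega}G(i-j)\chi(j)-\int_{|z|\le r}G^c(i-z)G^c_\Omega(z)\,dz\Big].$$

The bracket on the right is $\tilde O(1)$, uniformly in $i\in\Omega$:

- Unit cells near the two singularities or the boundary contribute $O(1)$.
- Replacing $G$ by $G^c$ elsewhere costs $O(\ln r)$.
- On the remaining cells, the integrand has gradient at most $K(1+mr)(|i-z|^{-2}|z|^{-1}+|i-z|^{-1}|z|^{-2})$. This sums to $O((1+mr)\ln r)$.

It follows that $\|G_\Omega-\chi\|_\infty\lesssim m^2$. Since $G(0)-\chi(0)=m\tanh(mr)/4\pi$,

$$\kappa\,q_\Omega(C_0)=\frac{m\tanh mr}{4\pi}+\tilde O(r^{-2}). \tag{G3}$$

*Proof of Theorem 2.* Equations (F1), (G2) and (G3) give, for all $\gamma\le\gamma_0$,

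$$Q_{\mathbb T}-Q_\Omega=\frac{m}{4\pi\kappa}(1-\tanh mr)+\tilde O(r^{-15/14}).$$

Insert this in Eq. (7). The error integrates to $\tilde O(r^{-3-1/14})$.

The main term gives the integral (9), truncated at $mr=\ln^2r/\sqrt\kappa$. The omitted tail is smaller than any power of $r$.

By SI-D and $n\ge r^6$, the range $\gamma\ge\gamma_0$ contributes $\tilde O(r^{-6})$. Therefore

$$\frac{W_{\min}(r)}n=\frac{3\zeta(3)}{32\pi r^3}+\tilde O(r^{-3-1/14}).$$

Since $v_r=\frac{4\pi}3r^3[1+O(1/r)]$, the theorem follows. ∎

## References

[1] S. Lee and C. Jarzynski, *Estimating free energy differences with virtually escorted trajectories*, arXiv:2606.30451.

[2] C. Jarzynski, Phys. Rev. Lett. **78**, 2690 (1997).

[3] S. Vaikuntanathan and C. Jarzynski, Phys. Rev. Lett. **100**, 190601 (2008).

[4] A. Doucet, W. Grathwohl, A. Matthews and H. Strathmann, *Score-based diffusion meets annealed importance sampling*, NeurIPS (2022).

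[5] D. Frenkel and A. J. C. Ladd, J. Chem. Phys. **81**, 3188 (1984).

[6] G. Gottwald, S. Liu, Y. Marzouk, S. Reich and X. Tong, *Localized diffusion models*, preprint (2025).

[7] F. Hu, G. Liu, Y. Zhang and X. Gao, *Local diffusion models and phases of data distributions*, preprint (2025).

[8] W. Xi, *When do local score models extrapolate across size?*, arXiv:2606.09705.

[9] G. Kanwar and O. Vega, *Annealed sampling of diffusion models in lattice field theory*, arXiv:2610.35792.

[10] *Learning to sample: generative models for complex statistical physics systems*, arXiv:2612.43498, Appendix A.3.

[11] S. Gopalakrishnan, *Thermodynamic cost of locally maintaining a steady state*, arXiv:2610.38925.

[12] A. Naddaf and T. Spencer, Commun. Math. Phys. **183**, 55 (1997).

[13] G. Giacomin, S. Olla and H. Spohn, Ann. Probab. **29**, 1138 (2001).

[14] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

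[15] M. Biskup and R. Kotecký, Probab. Theory Relat. Fields **139**, 1 (2007).

[16] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).

[17] U. G. Haussmann and E. Pardoux, Ann. Probab. **14**, 1188 (1986).

[18] D. Hsu, S. Kakade and T. Zhang, Electron. Commun. Probab. **17**, no. 52 (2012).

[19] N. D. Mermin, Phys. Rev. **176**, 250 (1968).

[20] B. Helffer and J. Sjöstrand, J. Stat. Phys. **74**, 349 (1994).

[21] T. Delmotte and J.-D. Deuschel, Probab. Theory Relat. Fields **133**, 358 (2005).

[22] A. Gloria and F. Otto, Ann. Probab. **39**, 779 (2011).

[23] S. Armstrong and P. Dario, *Quantitative hydrodynamic limits of the Langevin dynamics for gradient interface models*, Electron. J. Probab. **29** (2024).

[24] I. Nourdin, G. Peccati and Y. Swan, J. Funct. Anal. **266**, 3170 (2014).

[25] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction* (Cambridge University Press, 2010).
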